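# Sharp query complexity of monotone variational inequalities on a cube from signs or finite-precision operator values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to solve a monotone Lipschitz variational inequality on a cube of fixed dimension $d$ when each coordinate of the operator is known only up to an unknown, point-dependent positive factor. If the coordinates are returned with worst-case relative error $\varepsilon^\theta$, then reaching residual $\varepsilon$ takes $\Theta(\log^k(1/\varepsilon))$ evaluations, where $k=\min\{d,\lceil 1/(2\theta)\rceil\}$. The lower bound holds for randomized algorithms, and already for fixed point problems of firmly nonexpansive mappings. If only the signs of the coordinates are returned, the complexity is $\Theta(\log^d(1/\varepsilon))$, even for gradients of smooth convex functions. Thus nested bisection is optimal, and no method using signs or a fixed relative precision has a query bound polynomial in $d$ and $\log(1/\varepsilon)$. Only evaluations are counted, and the constants depend on $d$ and $\theta$.

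**Keywords:** Variational inequality problem; Fixed point problem; Extragradient method; Sign oracle; Relative error; Query complexity

## 1 Introduction

We work in $\mathbb R^d$ with the Euclidean norm, and $C=[-1,1]^d$. For an operator $A:C\to\mathbb R^d$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$

Its solution set $VI(C,A)$ is the zero set of the residual

$$R_A(x)=x-P_C(x-Ax),$$

where $P_C$ is the metric projection. If $A=I-T$ with $T:C\to C$, then (1) is the fixed point problem for $T$.

For monotone Lipschitz operators, the extragradient method [1] and the subgradient extragradient method [2] take their step size from the Lipschitz constant. Self-adaptive methods estimate it from computed points instead; see [3] for recent rates. Tian and Tong [4] combined such a rule with inertia and a quasi-nonexpansive mapping. These methods are designed so that an unknown constant factor in front of $A$ does no harm.

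The examples in [4] suggest a stronger requirement. Their one-dimensional quasi-nonexpansive mappings differ from nonexpansive ones by a *variable* factor: for $Tx=\frac x2\sin x$ we have $x-Tx=(1-\frac12\sin x)x$. Their feasible sets are cubes, and on a cube every coordinate of $A$ can be multiplied by its own positive function without changing $VI(C,A)$. We therefore ask what it costs not to know these functions.

There are two natural models. The *sign oracle* returns the signs, in $\{-1,0,1\}$, of the coordinates of $Ax$. For $0<\delta<1$, a *$\delta$-oracle* is any mapping $\tilde A$ with

$$|(\tilde Ax)_i-(Ax)_i|\le\delta\,|(Ax)_i|,\quad\forall x\in C,\ i=1,\dots,d. \tag{2}$$

It gives all signs exactly, and about $\log(1/\delta)$ leading digits of every coordinate.

Four lines of earlier work are relevant. The first assumes exact values, in which case cutting-plane methods reach accuracy $\varepsilon$ with a number of evaluations linear in $\log(1/\varepsilon)$ [5, 6]. Basu et al. [7] studied binary queries to gradients, but there the algorithm chooses which bits to read.

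The second is bisection, which is optimal in dimension one [8]. Nesting it gives $O(\log^d(1/\varepsilon))$ algorithms for several fixed point problems [9, 10]. In two well-known cases this is not optimal. Contractions in the maximum norm admit polynomially many queries [11]. For Tarski fixed points, Etessami et al. [12] proved a $\log^2$ lower bound in the plane, but $\log^2$ queries also suffice in dimension three [13].

The third concerns gradient methods with relative errors in norm [14, 15]. Their bounds grow like a power of the condition number. The fourth concerns games with preference feedback, where each player's gradient is available only up to its own scale [16].

To our knowledge, the complexity in the two models above was not known. We prove the following for fixed $d$ and $\varepsilon\to0$.

- With an $\varepsilon^\theta$-oracle, for fixed $\theta>0$, residual $\varepsilon$ costs
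$$\Theta\big(\log^{\min\{d,\lceil1/(2\theta)\rceil\}}(1/\varepsilon)\big)$$
queries (Theorem 3.7). Half of the target number of digits is as good as exact evaluation. The exponent rises by one when $\theta$ falls below each of $\frac12,\frac14,\frac16,\dots$, until it reaches $d$.
- With signs, or with any fixed $\delta$, the cost is $\Theta(\log^d(1/\varepsilon))$, even when $A$ is the gradient of a smooth convex function (Theorem 3.9).

The hard operators have nested thin layers. The data of one level are masked unless the query lies in the layers of all stiffer levels, and these must be located anew after every substantial move. Forcing repeated bisections in this way is close in spirit to the planar construction in [12]. The main difficulty here is that the masking must be exact, since an algorithm can locate the zero sets of the coordinates to any accuracy.

Section 2 fixes the model and collects auxiliary facts. Section 3 gives two algorithms, the lower bounds and the theorems. Section 4 contains examples.

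## 2 Preliminaries

The letter $K$ denotes positive constants that depend only on $d$ and may change from line to line. We write $[t]=\max\{-1,\min\{1,t\}\}$, and apply this to vectors coordinatewise.

**Definition 2.1** Let $\mathcal M_d$ be the class of monotone, 1-Lipschitz operators $A:C\to\mathbb R^d$ with $\|Ax\|\le2\sqrt d$. Let $N_d(\varepsilon,\delta)$ be the least $N$ for which some randomized algorithm, for every $A\in\mathcal M_d$ and every $\delta$-oracle of $A$, makes at most $N$ queries and returns $x\in C$ with $\|R_A(x)\|\le\varepsilon$ with probability at least $\frac12$. Define $N_d^{\rm sgn}(\varepsilon)$ in the same way for the sign oracle.

Computation between queries is exact and free. Every monotone Lipschitz operator on $C$ has a positive multiple in $\mathcal M_d$. Clearly $N_d(\varepsilon,\delta)\le N_d^{\rm sgn}(\varepsilon)$. All our algorithms are deterministic.

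For any operator $A$, the number $R_A(x)_i$ is the point of $[x_i-1,x_i+1]$ nearest to $(Ax)_i$, and this interval contains $0$. Hence

$$(Ax)_iR_A(x)_i\ge R_A(x)_i^2,\qquad\|R_A(x)-R_B(x)\|\le\|Ax-Bx\|. \tag{3}$$

For the same reason, multiplying $(Ax)_i$ by $\lambda>0$ changes $R_A(x)_i$ by at most $|\lambda-1||R_A(x)_i|$. For $A\in\mathcal M_d$, the residual is 3-Lipschitz.

We call $y$ *$\rho$-stationary* if $y\in VI(C,A-v)$ for some vector $v$ with $\|v\|\le\rho$. By (3), this implies $\|R_A(y)\|\le\rho$.

**Lemma 2.2** *Let $A\in\mathcal M_d$.*

(i) *The point $x-R_A(x)$ is $2\|R_A(x)\|$-stationary.*

(ii) *If $\|R_A(x^\pm)\|\le\rho\le1$, then $\|R_A\|\le K\sqrt\rho$ on the segment from $x^-$ to $x^+$.*

*Proof* For (i), put $y=x-R_A(x)$ and take $v=Ay-Ax+R_A(x)$.

For (ii), put $y^\pm=x^\pm-R_A(x^\pm)$. By (i) and monotonicity, $\langle Az,y^\pm-z\rangle\le K\rho$ for all $z\in C$. The same holds for every convex combination $y$ of $y^\pm$. Taking $z=y-\frac12R_A(y)$ and using (3), we get $\frac14\|R_A(y)\|^2\le K\rho$. Every point of the segment is within $\rho$ of such a $y$. □

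For $0<\mu\le\frac12$ and $c\in C$, let $J^A_\mu c$ be the unique solution of (1) for the operator $x\mapsto(1-\mu)Ax+\mu(x-c)$.

**Lemma 2.3** *Let $A\in\mathcal M_d$. Then $I-J_\mu^A$ belongs to $\mathcal M_d$, equals its own residual, and has the nonempty zero set $VI(C,A)$. The point $J^A_\mu c$ is $2\mu\|c-J^A_\mu c\|$-stationary for $A$. If $p$ is $\rho$-stationary, then $\|p-J_\mu^Ap\|\le\rho/\mu$.*

*Proof* The mapping $J_\mu^A$ is a resolvent, so $I-J^A_\mu$ is firmly nonexpansive [17]. The first assertions follow from this and the definition. For the last one, put $q=J_\mu^Ap$. Then

$$\mu\|p-q\|^2\le(1-\mu)\langle Aq,p-q\rangle\le(1-\mu)\langle Ap,p-q\rangle\le\rho\|p-q\|.\qquad\square$$

**Lemma 2.4** (cf. [6]) *Let $C_1=C$. Let $x_t$ be the centroid of $C_t$, let $\|v_t\|\le K$, and put $C_{t+1}=\{z\in C_t:\langle v_t,x_t-z\rangle\ge0\}$. For $0<\zeta\le\frac12$, after at most $K\log(1/\zeta)$ steps there are convex weights $\lambda_t$ with*

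$$\sum_t\lambda_t\langle v_t,x_t-z\rangle\le\zeta^2,\quad\forall z\in C. \tag{4}$$

*Proof* We may assume that all $v_t\ne0$. Each step multiplies the volume by at most $1-1/e$ [18]. If $\min_t\langle v_t,x_t-z\rangle>\zeta^2$ for some $z\in C$, then $z+(\zeta^2/K)(C-z)$ survives all cuts. This is impossible after the stated number of steps. The minimax theorem now gives the weights. □

**Lemma 2.5** *For every $k$ there are finite nonempty sets $\mathcal L_j\subset\mathbb R^j$, $1\le j\le k$, of vectors with last coordinate $1$, such that $\mathcal L_k$ is a basis and, for $j\ge2$, the difference of two distinct vectors of $\mathcal L_j$ is a nonzero multiple of $(\ell,0)$ for some $\ell\in\mathcal L_{j-1}$.*

*Proof* Start with a basis of a $k$-dimensional space $X_k$. Given a finite spanning set of nonzero vectors in $X_j$, choose a linear functional $\pi_j$ on $X_k$ that vanishes on none of them, and rescale them so that $\pi_j=1$. Their nonzero differences span $X_{j-1}=X_j\cap\ker\pi_j$. Continue, and use $\pi_1,\dots,\pi_k$ as coordinates. □

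## 3 Main results

We begin with the upper bounds. In the first algorithm, write $x=(z,t)$ with $t\in[-1,1]$, and let $A_tz$ consist of the first $d-1$ coordinates of $A(z,t)$. In dimension $0$ there is nothing to do.

**Algorithm 1** (Nested bisection)

**Step 1:** Fix a small $\rho>0$. To *test* $t$, find recursively $z_t$ with $\|R_{A_t}(z_t)\|\le\rho$, and query the sign of $a(t)=(A(z_t,t))_d$.

**Step 2:** If $a(-1)\ge0$ or $a(1)\le0$, return the corresponding point. Otherwise bisect until $t^-<t^+\le t^-+\rho$ and $a(t^-)<0\le a(t^+)$.

**Step 3:** Bisect the segment joining the points $(z_{t^\pm},t^\pm)$ according to the sign of the last coordinate of $A$. When its length is at most $\rho$, return an endpoint.

**Lemma 3.1** $N_d^{\rm sgn}(\varepsilon)=O(\log^d(1/\varepsilon))$.

*Proof* The operators $A_t$ are monotone and 1-Lipschitz, which is all that Lemma 2.2 and this proof use. A point returned in Step 2 has residual at most $\rho$.

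Otherwise both $z_{t^\pm}$ have residual at most $2\rho$ for $A_{t^-}$. By Lemma 2.2(ii) and (3), the first $d-1$ coordinates of $R_A$ have norm at most $K\sqrt\rho$ on the segment of Step 3. The last coordinate has modulus at most $\rho$ at the output. Take $\rho=(\varepsilon/K)^2$. There are $O(\log(1/\varepsilon))$ recursive calls and as many further queries, so the claim follows by induction on $d$. □

The second algorithm will be applied to its own output, so we allow more general errors. A *$(\delta,\zeta)$-approximation* of $A$ is a mapping

$$\tilde Ax=\Phi_xAx+e,\qquad\|e\|\le\delta\|R_A(x)\|+\zeta,$$

where $\Phi_x$ is diagonal with entries in $[1-\delta,1+\delta]$ and $e$ depends on $x$. The cuts are of the extragradient type used in [19].

**Algorithm 2** (Extragradient cuts for $J^A_\mu c$)

**Step 1:** Put $\tilde Bx=(1-\mu)\tilde Ax+\mu(x-c)$.

**Step 2:** Run the process of Lemma 2.4 with

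$$y_t=x_t-\tfrac14R_{\tilde B}(x_t),\qquad v_t=\tilde By_t.$$

**Step 3:** Return $\bar x=\sum_t\lambda_tx_t$, with the weights in (4).

**Lemma 3.2** *There is $K_0=K_0(d)$ with the following property. Let $A\in\mathcal M_d$, $K_0\delta^2\le\mu\le\frac12$ and $0<\zeta\le\frac12$. Given a $(\delta,\zeta)$-approximation, Algorithm 2 uses at most $K\log(1/\zeta)$ evaluations, and*

$$\|\bar x-J^A_\mu c\|\le K\big(\delta\|c-J_\mu^Ac\|+\zeta/\mu\big).$$

*Proof* Put $Bx=(1-\mu)Ax+\mu(x-c)$ and $p=J_\mu^Ac$. The operator $B$ is 1-Lipschitz and $\mu$-strongly monotone. Taking $K_0$ large makes $\delta$ small. Since $(1-\mu)\|R_A(x)\|\le\|R_B(x)\|+\mu\|x-c\|$, we have

$$\tilde Bx=\Phi_xBx+e_x,\qquad\|e_x\|\le\delta\|R_B(x)\|+2\delta\mu\|x-c\|+\zeta. \tag{5}$$

Consider one step, with points $x,y$ and cut $v$. Put

$$s=\|x-y\|,\quad r=\|y-p\|,\quad E=\delta\mu\|c-p\|+\zeta,\quad\omega=\delta s+\delta\mu r+E.$$

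We have $\|R_B(x)\|\le4s+\delta\|R_B(x)\|+\|e_x\|$. Together with (5) and the Lipschitz continuity of $R_B$, this gives

$$\|R_B(x)\|+\|R_B(y)\|\le K(s+\omega),\qquad\|e_x\|+\|e_y\|\le K\omega. \tag{6}$$

First write

$$v=\Phi_y\Phi_x^{-1}(\tilde Bx-e_x)+\Phi_y(By-Bx)+e_y.$$

By (3), $(\tilde Bx)_i(x_i-y_i)\ge4(x_i-y_i)^2$ for every $i$. The diagonal entries of $\Phi_y\Phi_x^{-1}$ are at least $\frac34$. Hence

$$\langle v,x-y\rangle\ge3s^2-2s^2-K\omega s. \tag{7}$$

Next put $w_i=(By)_i(y_i-p_i)$. We use the term $\langle Bp,y-p\rangle$, whose counterpart is retained in [4, Lemma 3.3]. On a cube each of its summands is nonnegative. We claim that

$$\max\{w_i,0\}\le|R_B(y)_i|\big(|y_i-p_i|+|(By-Bp)_i|\big)+(Bp)_i(y_i-p_i).$$

Indeed, if $w_i>0$, then either $R_B(y)_i=(By)_i$ or $|R_B(y)_i|\ge|y_i-p_i|$, and the claim follows in both cases. Summing, and using $\langle Bp,y-p\rangle\le\sum_iw_i$, we obtain

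$$\sum_i|w_i|\le4\|R_B(y)\|r+\sum_iw_i.$$

Since $\sum_iw_i\ge\mu r^2$, it follows from (6) that

$$\langle v,y-p\rangle\ge\sum_iw_i-\delta\sum_i|w_i|-\|e_y\|r\ge(1-\delta)\mu r^2-K\omega r. \tag{8}$$

Add (7) and (8) and apply Young's inequality. For $K_0$ large we get

$$\langle v,x-p\rangle\ge\tfrac12(s^2+\mu r^2)-K\omega^2/\mu\ge\tfrac\mu8\|x-p\|^2-KE^2/\mu.$$

Now (4) with $z=p$ and convexity give $\|\bar x-p\|\le KE/\mu$. □

**Lemma 3.3** *Fix $\theta>0$ and $k\le d$ with $2k\theta\ge1$. Then $N_d(\varepsilon,\varepsilon^\theta)=O(\log^k(1/\varepsilon))$.*

*Proof* Put $\delta=\varepsilon^\theta$, $\mu=K_1\delta^2$ and $\zeta=\mu^{3k}$, where $K_1=K_1(d)$ is large. Define $A_0=A$ and $A_{j+1}=I-J_\mu^{A_j}$. By Lemmas 2.3 and 3.2, for $j\le k$ the operator $A_j$ has a $(K^j\delta,(K/\mu)^j\zeta)$-approximation that costs $O(\log^j(1/\varepsilon))$ queries per value. All absolute errors are at most $K\mu^{2k}$.

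Suppose that $j<k$ and $\|A_{j+1}c\|\le\rho$. Then $p=J_\mu^{A_j}c$ is $2\mu\rho$-stationary for $A_j$. Put $\nu=\sqrt\mu$. Algorithm 2 finds $c'$ with $\|c'-p\|\le K(\nu\rho+\mu^{2k})$. For $p'=J_\nu^{A_j}c'$, Lemma 2.3 gives

$$\|c'-p'\|\le\|c'-p\|+\|p-J_\nu^{A_j}p\|\le K(\nu\rho+\mu^{2k}).$$

So $p'$ is $K(\mu\rho+\mu^{2k})$-stationary. Algorithm 2 with parameter $\nu$ finds $c''$ within $K(\mu\rho+\mu^{2k})$ of $p'$. Thus

$$\|R_{A_j}(c'')\|\le K(\mu\rho+\mu^{2k}). \tag{9}$$

The operator $A_k$ has a zero in $C$. Evaluating its approximation on a fixed $\tau$-net therefore gives a point with $\|A_kc\|\le2\tau$ when $\varepsilon$ is small. Applying (9) $k$ times gives a point whose residual for $A$ is at most $K(\tau\mu^k+\mu^{2k})\le K(\tau\varepsilon+\varepsilon^2)$. Choose $\tau$ to be a small constant. □

We turn to the lower bounds. Fix $k\le d$, let $n$ be a large integer, and put

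$$h=2^{-n},\qquad m_j=h^{3j-2},\qquad\alpha_j=h^{3j-1},\qquad\eta_j=h^{3j}\qquad(1\le j\le k).$$

Let $\beta_j\ge0$ be a smooth function on $\mathbb R^{j-1}$, supported in $(-1,1)^{j-1}$, whose integer translates sum to $1$. For the *nodes* $\nu\in\mathbb Z^{j-1}$ with $\|m_j\nu\|_\infty\le3j$, let $\xi_{j,\nu}$ be independent centered Gaussian variables of variance $n^{-2}$. For the other nodes let $\xi_{j,\nu}=0$. Define

$$\varphi_j(z)=\alpha_j\sum_\nu\xi_{j,\nu}\,\beta_j(z/m_j-\nu),\qquad s_j(u)=\frac{u_j-\varphi_j(u_1,\dots,u_{j-1})}{\eta_j}.$$

In particular, $\varphi_1$ is one random number. There are at most $h^{-K}$ random nodes, so the event $\Omega$ that all $|\xi_{j,\nu}|\le1$ has probability $1-o(1)$. On $\Omega$,

$$|\varphi_j|\le\alpha_j,\qquad\|\nabla\varphi_j\|\le Kh,\qquad\alpha_j\|\nabla^2\varphi_j\|\le Kh^2. \tag{10}$$

We allow two kinds of questions about these functions.

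- A *probe of width $w$* at $u\in\mathbb R^k$ reports $s_k(u),s_{k-1}(u),\dots$ as long as their moduli are at most $w$. At the first $j$ with $|s_j(u)|>w$ it reports only the sign of $s_j(u)$ and stops.
- A *difference* reports $\xi_{j,\nu}-\xi_{j,\nu'}$ for a chosen level and chosen nodes with $\|\nu-\nu'\|_\infty\le1$.

At most $K$ differences determine $\varphi_j$, up to an additive constant, on any ball of radius $m_j$.

**Lemma 3.4** *Fix $k$, $w\ge2$ and $r\ge1$. Consider randomized strategies that use at most $n^k/4^{k+1}$ probes of width $w$ and at most $n^r$ differences, and output a number $t$. Then $\Pr(|t-\varphi_1|\le2\eta_1)\to0$ as $n\to\infty$, uniformly over the strategies.*

*Proof* We may assume that the strategy is deterministic and makes exactly $N$ probes. If $k=1$, we include one extra probe at the output. Call a probe at $u=(z,u_k)$ a *hit* if $|s_k(u)|\le w$. Put $\rho=(n^r+2)m_k$. Call a hit *fresh* if $\|z\|_\infty\le3k-1$ and $\|z-z'\|_\infty>\rho$ for every earlier hit $(z',u_k')$. We claim that

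$$\Pr(\text{at least }q\text{ fresh hits})\le3^Nh^{2q/3}. \tag{11}$$

Condition on the levels below $k$, and fix a string in $\{+,-,\text{hit}\}^N$. Consider the fictitious run in which this string dictates the outcomes at level $k$. Differences and dictated hits receive the true answers, and the run stops if a dictated hit is false. This run sees only adaptively chosen linear functionals of the Gaussian vector $(\xi_{k,\nu})_\nu$. Its conditional law is therefore the Gaussian law given those functionals.

At a dictated fresh hit, take the nodes with $\|z/m_k-\nu\|_\infty<1$, and add all nodes connected to them by differences asked so far. The resulting set $S$ has at most $2^k+n^r$ elements, and $\|m_k\nu-z\|_\infty\le(n^r+1)m_k$ for $\nu\in S$. So all its nodes are random, and none contributes to an earlier hit. The indicator vector of $S$ is thus orthogonal to every functional seen so far.

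The weights in $\varphi_k(z)/\alpha_k$ sum to $1$ on $S$. Hence this variable has conditional variance at least $n^{-2}/|S|$, and the hit is true with conditional probability at most $2whn\sqrt{|S|}\le h^{2/3}$. The real run coincides with one of the $3^N$ fictitious runs. This proves (11).

By (11), with probability at least $1-2^{-n/3}$ there are fewer than $3N/n+\frac12$ fresh hits. For $k=1$ the first hit is fresh and $N\le n/16+1$, so there is no hit. This proves the case $k=1$.

Let $k\ge2$. We simulate the strategy with $k-1$ levels, generating level $k$ ourselves. The lower levels are needed only at hits. At a fresh hit we make a probe of width $w+2$ at $z$. On $\Omega$, any other hit $(z',u_k')$ can be answered without a probe, as follows.

Suppose first that $\|z'\|_\infty\ge3k-2$, and let $l$ be the largest index with $|z'_l|\ge3k-2$. For $l<j<k$ the function $\varphi_j$ vanishes at the relevant point. If the probe reaches level $l$, it stops there with the sign of $z'_l$.

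Otherwise, follow earlier hits backwards in steps of size at most $\rho$. This leads to a fresh hit with $\|z-z'\|\le\sqrt kN\rho\le\eta_{k-1}$. By (10), $|s_j(z)-s_j(z')|\le2$ for $j<k$, and $K$ differences give these increments exactly. The wider probe at $z$ therefore determines the answer at $z'$.

With probability $1-o(1)$, the simulation is correct and uses at most $n^{k-1}/4^k$ probes and $n^{r+k+1}$ differences. We stop it if it exceeds these bounds. Induction on $k$ completes the proof. □

**Lemma 3.5** *Let $0<\gamma\le1$. Let $M$ be a nonrandom $k\times d$ matrix whose first row has norm at most $K$ and which has a right inverse of norm at most $K$. Suppose that on $\Omega$ we are given $G:\mathbb R^k\to\mathbb R^k$ and $u^*\in\mathbb R^k$ such that:*

(i) *$Ax=\gamma M^{\mathsf T}G(Mx)$ defines an operator in $\mathcal M_d$;*

(ii) *$|s_j(u^*)|\le1$ for all $j$, and $\langle G(u),u-u^*\rangle\ge\frac14([u_1]-u_1^*)^2$ for all $u$;*

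(iii) *$A$ has a $\delta$-oracle each value of which is computed from one probe of width $2$ and at most $K$ differences.*

*For large $n$, an algorithm that reaches residual $\gamma h^7$ with probability at least $\frac12$ on each of these instances needs more than $n^k/4^{k+1}$ queries.*

*Proof* Since $|u_j^*|\le2\alpha_j$, we have $u^*=Mx^*$ for an interior point $x^*$ of $C$. Let $\|R_A(x)\|\le\gamma h^7$ and $y=x-R_A(x)$. Lemma 2.2(i) gives

$$\gamma\langle G(My),My-u^*\rangle=\langle Ay,y-x^*\rangle\le K\gamma h^7.$$

Hence $|(Mx)_1-u_1^*|\le Kh^{7/2}$, and so $|(Mx)_1-\varphi_1|\le2\eta_1$. An algorithm with fewer queries would contradict Lemma 3.4. □

**Lemma 3.6** *For all large $n$ and all $0<\delta<1$, the hypotheses of Lemma 3.5 can be satisfied with $\gamma h^7\ge\delta^{2k-2}h^{10k^2}$. Moreover, $A$ is firmly nonexpansive on $\mathbb R^d$ and has a zero in the interior of $C$.*

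*Proof* Put $\sigma=\delta h\eta_k$. For $\ell\in\mathcal L_j$, as in Lemma 2.5, and $g\in\mathbb R^j$, write

$$\ell(g)=\sum_{i\le j}\ell_i\sigma^{j-i}g_i=g_j+\ell'(g_1,\dots,g_{j-1}).$$

For distinct $\ell,\bar\ell\in\mathcal L_j$, the form $\ell'-\bar\ell'$ is a nonzero multiple of a form from $\mathcal L_{j-1}$. Put $b_j(u)=u_j+2\alpha_j[s_j(u)]$. By (10),

$$|s_j(u)|\ge1\quad\Longrightarrow\quad|b_j(u)|\ge\alpha_j. \tag{12}$$

We construct a true mapping $G^j$ and a visible mapping $V^j$ from $[-1,1]^j$ to $\mathbb R^j$. Both will be bounded by $K$ and $(K/\eta_k)$-Lipschitz, and they will satisfy

$$|\ell(G^j(u))-\ell(V^j(u))|\le K\delta h\,|\ell(V^j(u))|,\quad\forall\ell\in\mathcal L_j. \tag{13}$$

Let $G^1=V^1=b_1$. For $j\ge2$, write $u=(z,u_j)$ and consider the points

$$\big(-\ell'(V^{j-1}(z)),\,-\ell'(G^{j-1}(z))\big),\quad\ell\in\mathcal L_j,\qquad\text{and}\qquad\pm(\alpha_j,\alpha_j).$$

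Those of the first kind have norm at most $K\sigma$. By (13) at level $j-1$, any two of the points either coincide or are joined by a line whose slope is within $K\delta h$ of $1$. Let $\psi_z$ interpolate them piecewise linearly, and let it be the identity outside $[-\alpha_j,\alpha_j]$.

The function $|\psi_z-\psi_{z'}|$ attains its maximum at a breakpoint of one of the two interpolants. Their slopes are at most $2$, and the interpolation points are $(K\sigma/\eta_k)$-Lipschitz in $z$. Hence

$$|\psi_z-\psi_{z'}|\le Kh\|z-z'\|. \tag{14}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$G^j(u)=\big(G^{j-1}(z),\,\psi_z(b_j(u))\big),\qquad V^j(u)=\big(\chi(s_j(u))V^{j-1}(z),\,b_j(u)\big).$$

The size and Lipschitz bounds persist. For $\ell\in\mathcal L_j$,

$$\ell(G^j)=\psi_z(b_j)-\psi_z(-\ell'(V^{j-1}))=(1+O(\delta h))\big(b_j+\ell'(V^{j-1})\big).$$

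The last bracket equals $\ell(V^j)$ if $|s_j|\le1$. Otherwise, by (12), it equals $(1+O(\sigma/\alpha_j))\ell(V^j)$. This proves (13).

Put $G=G^k$ and $V=V^k$. Let $\Delta$ denote increments between two points of $[-1,1]^k$. By (14),

$$\Delta G_j=\lambda\big(\Delta u_j+\kappa(\Delta u_j-\Delta\varphi_j)\big)+O(h\|\Delta u\|)$$

for some $\lambda\in[\frac12,2]$ and $\kappa\in[0,2/h]$. By (10),

$$\kappa(\Delta u_j-\Delta\varphi_j)\Delta u_j\ge-\tfrac\kappa4(\Delta\varphi_j)^2\ge-Kh\|\Delta u\|^2.$$

So $G$ is $\frac14$-strongly monotone and $(K/h)$-Lipschitz on the cube.

Extend both mappings by $G(u)=G([u])$ and $V(u)=V([u])$. When $\pm u_j\ge1$, the coordinate $G_j$ takes its extreme value $\pm(1+2\alpha_j)$. Hence $\langle G(u)-G(v),u-[u]\rangle\ge0$ for all $u,v$, and therefore

$$\langle G(u)-G(v),u-v\rangle\ge\tfrac14\|[u]-[v]\|^2\ge\frac{h^2}K\|G(u)-G(v)\|^2. \tag{15}$$

Solve $b_1=\dots=b_k=0$ successively to obtain $u^*$. Then $|s_j(u^*)|\le1$ by (12). Also $V(u^*)=0$, so $G(u^*)=0$ by (13). With (15), this gives (ii).

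Let $\mathcal L_k=\{\ell^1,\dots,\ell^k\}$. Put $M_{ji}=\ell^i_j\sigma^{1-j}$ for $i\le k$, let the other columns vanish, and put $\gamma=h^3\sigma^{2k-2}$. Then $M$ is as required, $\gamma h^7\ge\delta^{2k-2}h^{10k^2}$, and $\gamma\|M\|^2\le Kh^3$. By (15), $A$ is firmly nonexpansive. It vanishes at an interior point of $C$, so (i) holds.

Finally, $(M^{\mathsf T}g)_i=\sigma^{1-k}\ell^i(g)$ for $i\le k$. By (13), $\gamma M^{\mathsf T}V(Mx)$ is a $\delta$-oracle. A probe of width $2$ at $[Mx]$ determines its value, which gives (iii). □

**Theorem 3.7** *Fix $d\ge1$ and $\theta>0$, and let $k=\min\{d,\lceil1/(2\theta)\rceil\}$. Then, as $\varepsilon\to0$,*

$$N_d(\varepsilon,\varepsilon^\theta)=\Theta\big(\log^k(1/\varepsilon)\big),$$

*with constants depending on $d$ and $\theta$. The lower bound holds already for $A=I-T$, where $T:\mathbb R^d\to\mathbb R^d$ is firmly nonexpansive and has a fixed point in the interior of $C$.*

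*Proof* Lemmas 3.1 and 3.3 give the upper bound. Since $2(k-1)\theta<1$, the integer

$$n=\Big\lfloor\frac{1-2(k-1)\theta}{10k^2}\log_2\frac1\varepsilon\Big\rfloor$$

has order $\log(1/\varepsilon)$. For $\delta=\varepsilon^\theta$ it satisfies $\delta^{2k-2}h^{10k^2}\ge\varepsilon$. Apply Lemmas 3.5 and 3.6, and recall that $I-A$ is firmly nonexpansive whenever $A$ is. □

The operators of Lemma 3.6 are in general not gradients. To hide a term of a potential, we make it constant in the $l$th coordinate direction near the zero set of the $l$th partial derivative of the visible part. The induction below follows the idea of compatible tubular neighborhoods in stratification theory [20].

Call a quantity *moderate* if it is bounded by $h^{-L}$ for small $h$. The exponent $L$ may depend on $d$, on the order of the derivative concerned and on exponents already fixed, but on nothing else.

**Lemma 3.8** *Let $W$ be smooth on $\mathbb R^d$, with $\nabla^2W\succeq\frac12I$ and moderate derivatives of every order at least $2$. Let $D_1,\dots,D_d$ be the derivatives along vectors $e^1,\dots,e^d$ of norm at most $K$. Suppose that the Gram matrix of any $m$ of these vectors has a moderate inverse. Let $0<\tau<1$, with $1/\tau$ moderate. Then there are $\tau_1>0$, with $1/\tau_1$ moderate, and a linear operator $E$ on smooth functions such that:*

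(i) *if all $D_lg$ and their derivatives are bounded by $\sigma$ times a moderate quantity, so are $Eg-g$ and its derivatives;*

(ii) *$\nabla Eg(u)$ depends only on $\nabla g$ and $\nabla W$ within distance $\tau$ of $u$;*

(iii) *if $|D_lW(u)|\le\tau$ for at most $m$ indices $l$, then $D_lEg(u)=0$ for every $l$ with $|D_lW(u)|<\tau_1$.*

*Proof* Put $a_l=D_lW$. For an index set $S$ with $1\le|S|\le m$, let

$$\pi_Su=u+\sum_{l\in S}t_l(u)e^l$$

minimize $W$ over $u+\operatorname{span}\{e^l:l\in S\}$. It is the unique point of this affine space where $a_l=0$ for all $l\in S$. By the implicit function theorem, the derivatives of the $t_l$ are moderate. There is a moderate $\Lambda\ge1$ such that every $a_l$ is $\Lambda$-Lipschitz and, by strong convexity, $\|\pi_Su-u\|\le\Lambda\max_{l\in S}|a_l(u)|$.

Put $\tau_{m+1}=\tau/2$ and $\tau_r=\tau_{r+1}/(8\Lambda^2)$. Starting from $g_{m+1}=g$, define

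$$g_r=g_{r+1}+\sum_{|S|=r}\Big(\prod_{l\in S}\chi(a_l/\tau_r)\Big)(g_{r+1}\circ\pi_S-g_{r+1}), \tag{16}$$

and let $Eg=g_1$. Property (i) follows by induction from the identity

$$g(\pi_Su)-g(u)=\sum_{l\in S}t_l(u)\int_0^1D_lg\big(u+\lambda(\pi_Su-u)\big)\,d\lambda,$$

since the $t_l$ are moderate on the support of the cutoff. There we also have $\|\pi_Su-u\|\le2\Lambda\tau_r$. These distances sum to less than $\tau$, which gives (ii).

For (iii), let $U_r$ be the set where $|a_l|\le\tau-\tau_r$ for at most $m$ indices. We show by descending induction on $r$ that, if $u\in U_r$ and $J=\{l:|a_l(u)|<\tau_r\}$ has at least $r$ elements, then $D_lg_r(u)=0$ for $l\in J$. For $r=m+1$ there is no such $u$.

Let $r\le m$, and put $J'=\{l:|a_l(u)|<\tau_{r+1}/2\}\supset J$. Near $u$, only sets $S\subset J'$ contribute to (16). If $|J'|=r$, then $J'=J$ and $g_r=g_{r+1}\circ\pi_J$ near $u$. This function is constant along $e^l$ for $l\in J$.

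Suppose that $|J'|>r$. Let $u'$ be near $u$, and let the cutoff for $S$ be nonzero at $u'$. On the segment from $u'$ to $\pi_Su'$, every $a_l$ changes by at most $\tau_{r+1}/4$. So the segment lies in $U_{r+1}$, and on it $|a_l|<\tau_{r+1}$ for all $l\in J'$. By the induction hypothesis, $g_{r+1}$ is constant on the segment. Hence $g_r=g_{r+1}$ near $u$, and the induction hypothesis at $u$ gives the assertion. The case $r=1$ implies (iii). □

**Theorem 3.9** *For every fixed $d\ge1$, as $\varepsilon\to0$,*

$$N_d^{\rm sgn}(\varepsilon)=\Theta\big(\log^d(1/\varepsilon)\big).$$

*Moreover, there is $\theta_d>0$ such that the lower bound holds for $\varepsilon^{\theta_d}$-oracles, even if $A\in\mathcal M_d$ is the gradient of a convex function of class $C^\infty$ on $\mathbb R^d$.*

*Proof* By Lemma 3.1 it suffices to prove the last assertion. Take $k=d$ and work on $\Omega$. Fix a smooth convex function $\varrho$ with $\varrho(s)=|s|$ for $|s|\ge1$, and put

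$$q_j(u)=2\alpha_j\eta_j\,\varrho(s_j(u)).$$

This function depends only on $u_1,\dots,u_j$. By (10),

$$-Kh^2I\preceq\nabla^2q_j\preceq(K/h)I,\qquad|\partial_iq_j|\le Kh\alpha_j\quad(i<j). \tag{17}$$

Let $c_{lj}=1/(l+j)$. All square submatrices of this Cauchy matrix are nonsingular. Put $e^l=(c_{lj}\sigma_j)_{j\le d}$, where $\sigma_d=1$ and $\sigma_j=h^{L_j}$. The exponents $L_{d-1}<\dots<L_1$ will be chosen in this order, and each estimate will be uniform in those not yet chosen.

Define

$$F_d=\tfrac12\|u\|^2+q_d,\qquad F_j=F_{j+1}+E_jq_j\quad(j<d),$$

where $E_j$ comes from Lemma 3.8 with $W=F_{j+1}$, $m=d-j-1$ and $\tau=h\eta_d\sigma_{j+1}$. The Gram condition holds because any $m$ of the $e^l$, restricted to the coordinates above $j$, form a matrix with least singular value at least $\sigma_{j+1}/K$.

The functions $D_lq_j$ and their derivatives are bounded by $\sigma_j$ times a moderate quantity. We can therefore choose $L_j$ so large that $\sigma_j\le\tau$, that $|D_lE_jq_j|\le h^2\tau_1$, and that the first and second derivatives of $E_jq_j-q_j$ are at most $\eta_d$. The higher derivatives of $F_j$ are moderate. From (12) and (17) we get

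$$\tfrac12I\preceq\nabla^2F_j\preceq(K/h)I,\qquad|\partial_iF_j(u)|\le|u_i|+1\quad\text{for all }i, \tag{18}$$

$$|\partial_pF_j(u)|\ge\alpha_p/2\quad\text{whenever }p\ge j\text{ and }|s_p(u)|\ge1. \tag{19}$$

In particular, the construction can be continued.

Suppose that $|u_i|\le3d+2$ for all $i\le j$, and that $|s_p(u)|\ge1$ for some $p>j$. We claim that

$$|D_lF_j(u)-D_lF_{j+1}(u)|\le h^2|D_lF_{j+1}(u)|,\quad l=1,\dots,d. \tag{20}$$

If $d-j$ of the numbers $|D_lF_{j+1}(u)|$ were at most $\tau$, then inverting a Cauchy submatrix and using (18) would give

$$\sigma_p|\partial_pF_{j+1}(u)|\le K(\tau+\sigma_j)\le Kh\eta_d\sigma_p.$$

This contradicts (19), so Lemma 3.8(iii) applies. The left side of (20) thus vanishes when $|D_lF_{j+1}(u)|<\tau_1$. It is at most $h^2\tau_1$ in all cases, which proves the claim.

Put $G=\nabla F_1$ and $\gamma=h^3\sigma_1^2$, and let $M$ have the columns $e^l/\sigma_1$. Its first row and its inverse are bounded by $K$. The operator $A$ is the gradient of $f(x)=\gamma F_1(Mx)$, and

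$$(Ax)_l=(\gamma/\sigma_1)\,D_lF_1(Mx).$$

By (18), $f$ is convex and $A\in\mathcal M_d$. By (18) and (19), the minimizer $u^*$ of $F_1$ satisfies hypothesis (ii) of Lemma 3.5.

It remains to define the oracle at $u=Mx$. If $\|u\|_\infty>3d+2$, let $p$ be the least index with $|u_p|>3d+2$. Otherwise make a probe of width $2$ at $u$, and let $p$ be the last level it reaches. In both cases (20) holds for all $j<p$. Hence the numbers $(\gamma/\sigma_1)D_lF_p(u)$ define an $h$-oracle.

By Lemma 3.8(ii), these numbers depend only on the gradients $\nabla q_i$, $i\ge p$, within distance $dh\eta_d$ of $u$. For each such $i$, one of the following holds.

- We know $s_i(u)$, either from the probe or because $i>p$ and $|u_p|>3d+2$, in which case $\varphi_i$ vanishes there.
- We know the sign of $s_i(u)$, and $|s_i(u)|>2$. Then $\nabla q_i=\pm2\alpha_i\nabla(u_i-\varphi_i)$ on the whole ball.

In either case $K$ differences determine $\nabla q_i$ on the ball. This verifies hypothesis (iii).

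We have $\gamma h^7=h^L$ for some $L=L(d)$. Choose $n=\lfloor L^{-1}\log_2(1/\varepsilon)\rfloor$. For small $\varepsilon$ we then have $\varepsilon\le\gamma h^7$ and $h\le\varepsilon^{1/(2L)}$. Lemma 3.5 gives the assertion with $\theta_d=1/(2L)$. □

**Corollary 3.10** *Consider the sign oracle, or $\delta$-oracles with a fixed $\delta\in(0,1)$. No randomized algorithm reaches residual $\varepsilon$ with probability at least $\frac12$ on all gradients of smooth convex functions in $\mathcal M_d$ with a number of queries polynomial in $d$ and $\log(1/\varepsilon)$.*

*Proof* Fix $d$ larger than the degree of the polynomial, and let $\varepsilon\to0$ in Theorem 3.9. □

## 4 Examples

The results concern worst-case asymptotics, so we illustrate them by special cases rather than by experiments.

**Example 1** For $d=5$, Theorems 3.7 and 3.9 give the following exponents of $\log(1/\varepsilon)$.

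| Information about each coordinate | Exponent |
|---|---|
| relative error $\varepsilon^\theta$, $\theta\ge1/2$ | 1 |
| relative error $\varepsilon^\theta$, $1/4\le\theta<1/2$ | 2 |
| relative error $\varepsilon^\theta$, $1/6\le\theta<1/4$ | 3 |
| relative error $\varepsilon^\theta$, $1/8\le\theta<1/6$ | 4 |
| relative error $\varepsilon^\theta$, $0<\theta<1/8$; fixed $\delta$; or sign only | 5 |

For $d=1$, the setting of the first two examples in [4], every exponent equals $1$. The cost of unknown factors cannot be seen on the line.

**Example 2** Let each of $d$ players choose a number in $[-1,1]$, and let all share one smooth convex cost with gradient in $\mathcal M_d$. In each round a mediator proposes a profile, and every player says whether the marginal cost of their own variable is positive, zero or negative. By Theorem 3.9, reaching residual $\varepsilon$ takes $\Theta(\log^d(1/\varepsilon))$ rounds in the worst case. If the players report marginal costs with relative error $\sqrt\varepsilon$, then $O(\log(1/\varepsilon))$ rounds suffice.

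## 5 Conclusion

For monotone Lipschitz variational inequalities on a cube of fixed dimension, we have found the order of the query complexity for signs and for every relative precision $\varepsilon^\theta$. Unknown coordinatewise factors leave the solution set unchanged, but they can raise the cost from $\log(1/\varepsilon)$ to $\log^d(1/\varepsilon)$, and no adaptive rule avoids this.

The hard instances depend on $\varepsilon$, and the errors in (2) are worst-case errors rather than those of a particular rounding rule. We have not determined how the constants depend on $d$. For gradients, we have proved the exponent $d$ only for $\theta\le\theta_d$, and it remains open whether all the thresholds of Theorem 3.7 persist in that class.
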